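# The cost of a lie in a decision tree.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the evaluation of a function of $n$ variables by adaptive queries when up to $k$ answers may be false. Kenyon and Yao (1990) found the dependence on $k$, up to a constant factor, for monotone Boolean functions. We find it, with the exact constant, for every total function. If $F$ is the fractional block sensitivity, then for all $k$ the optimal number of queries lies between $(F+1)k+F$ and $(F+1)k+n$. The proof recasts the problem as a zero sum differential game, following Vijayan's treatment of active hypothesis testing, and solves that game. An approachability argument gives a second upper bound that does not involve $n$. We also obtain, for every Boolean function, the exact error exponent of evaluation from a fixed number of randomly corrupted answers.

## 1 Introduction.

An agent wants to compute $f(x)$, where $f$ is known and $x=(x_1,\dots,x_n)$ is hidden. It asks for one variable at a time and may repeat a question. Up to $k$ of the answers are lies, placed by an adversary. This models a decision that depends on many tests, a few of which may malfunction.

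Let $D_k(f)$ be the optimal worst case number of queries. Repeating each query of an optimal decision tree until some answer has appeared $k+1$ times gives $D_k(f)\le (k+1)D_0(f)+k$. This can be very wasteful, because confirming a value may be much cheaper than finding it. We ask how many additional queries each lie really costs. The answer is the fractional block sensitivity of $f$ plus one.

**Literature Review:** In the combinatorial search community, problems with lies go back to Rényi, Ulam and Berlekamp [2]. Sharp results are known for particular tasks, such as searching [18] and finding a maximum [16]. See [15] for a survey. General Boolean functions were treated by Kenyon and Yao [11]. Their upper bound charges each lie the size of a largest minterm or maxterm, and they showed that this order is necessary for monotone functions. To our knowledge, even the order of the cost per lie has remained open for general functions.

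In the complexity theory and information theory communities, the errors are usually independent and random [7, 10, 17]. Sharp constants are known as $n\to\infty$ for OR [22] and for threshold functions [9]. The worst case number of queries, as opposed to the expected number, is studied for several specific functions in [21]. For a fixed function and vanishing error probability, the expected number follows from the theory of sequential experiments [5, 14]. That theory does not give the exponent under a fixed budget.

In the bandit community, fixed budget exponents were expressed as a limit of nested optimization problems by Komiyama, Tsuchiya and Honda [12]. Vijayan [20] identified this limit, for simple hypotheses, as the value of a differential game. That identification is our starting point.

**Contribution of the current work:** Let $F$ denote the fractional block sensitivity of $f$.

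1. We prove $(F+1)k+F\le D_k(f)\le (F+1)k+n$ for every nonconstant total function over a finite alphabet and every $k$ (Theorem 5.3).
2. We show that the additive $n$ can be replaced by a term independent of $n$. For a fixed alphabet, $D_k(f)\sim(F+1)k$ as soon as $k/D_0(f)\to\infty$ (Theorem 6.1).
3. When each binary answer is flipped with probability $p$, we show that the minimax error exponent under a fixed budget is
$$-\log\big(p^{\gamma}(1-p)^{1-\gamma}+p^{1-\gamma}(1-p)^{\gamma}\big),\qquad \gamma=\frac1{F+1}.$$
Both directions come with non-asymptotic bounds (Theorem 7.1).

Several ingredients are borrowed. The game and the link to approachability come from [20]. Our counters are a continuous form of the Boyer–Moore majority vote [4]. Confirming an answer by a random walk is standard in noisy computation [7]. Distributing effort according to a fractional cover appears in the work of Cicalese and Laber [6] on priced queries. The two-phase adversary is in the style of [2], and Section 6 uses multiplicative weights [13]. The main new step is Lemma 5.2, which accounts for work spent confirming inputs that are later abandoned.

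**Organization of the paper:** Section 2 defines the problem and Section 3 states the closest earlier results. Section 4 sets up the game and gives the lower bound. Section 5 gives the matching algorithm, Section 6 removes the dependence on $n$, and Section 7 treats random noise. Sections 8 and 9 contain a summary and open questions. Proofs are in the Appendix.

## 2 Preliminaries.

Logarithms are natural. For inputs $z,y\in\Sigma^n$, write $\Delta(z,y)=\{i:z_i\ne y_i\}$.

### 2.1 Assumptions.

1. The alphabet $\Sigma$ is finite.
2. The function $f$ is nonconstant and is defined on all of $\Sigma^n$. Its set of values is arbitrary.

### 2.2 Problem Formulation.

A query names an index $i$ and receives a symbol of $\Sigma$. An answer *contradicts* $y$ if it differs from $y_i$. The number $D_k(f)$ is the least $T$ such that some deterministic strategy with at most $T$ queries outputs $f(x)$ whenever at most $k$ answers contradict $x$.

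**Definition 2.1.** A *fractional certificate* at $z$ is a vector $w\in[0,1]^n$ such that
$$\sum_{i\in\Delta(z,y)}w_i\ge1\qquad\text{whenever } f(y)\ne f(z).\tag{1}$$
Let $F(z)$ be the least value of $\sum_iw_i$ over such vectors. Put
$$F=\max_zF(z),\qquad \gamma=\frac1{F+1}.$$

This measure was introduced in [8, 19]. Up to a constant factor it is Aaronson's randomized certificate complexity [1]. Clearly $1\le F\le n$.

The constraints $w_i\le1$ do not affect the optimum. The dual program is the fractional packing of the sets $\Delta(z,y)$, which explains the name *fractional block sensitivity*. By duality there are an input $z^*$ and a probability distribution $\pi$ on $\{y:f(y)\neq f(z^*)\}$ such that
$$\pi\{y:y_i\ne z^*_i\}\le 1/F\qquad\text{for every } i.\tag{2}$$
We fix $z^*$ and $\pi$ throughout.

The question we answer is:

*For an arbitrary function $f$, what is the exact rate at which $D_k(f)$ grows with $k$?*

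## 3 Previous relevant work.

Three works are particularly relevant. We use the first two only for comparison.

**Kenyon and Yao [11]:** For Boolean $f$, let $s_f$ and $t_f$ be the largest sizes of a minterm and a maxterm.

**Theorem 3.1 ([11]).** $D_k(f)=O(n+k s_f+k t_f)$. If $f$ is monotone, then $D_k(f)=\Omega(k s_f+k t_f)$.

**Gilmer, Saks and Srinivasan [8]:** Requiring $w\in\{0,1\}^n$ in Definition 2.1 gives the certificate complexity $C$. We have $F\le C\le\max(s_f,t_f)$, with equality for monotone functions. In general the gap can be quadratic.

**Theorem 3.2 ([8]).** For infinitely many $n$ there is a Boolean function of $n$ variables with $F=O(\sqrt n)$ and $C=\Omega(n)$.

**Vijayan [20]:** This work studies adaptive testing among finitely many simple hypotheses with a fixed sample budget. The state of its differential game records the cost accumulated by each hypothesis. The agent chooses experiments, nature chooses their outcomes, and the terminal payoff is the second smallest cost. The Isaacs condition holds because nature can optimize each experiment separately. With more than two hypotheses the payoff is not convex, and [20] computes the value on a grid whose size is exponential in their number.

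We will have one cost for each of the $|\Sigma|^n$ inputs. The product structure of $\Sigma^n$ nevertheless allows an exact solution.

## 4 Recasting the problem as a differential game.

### 4.1 Dynamics and Hamiltonian.

Let $\ell(y)$ be the number of answers so far that contradict $y$. For each value of $f$, take the minimum of $\ell$ over the inputs with that value. Let $\ell_{(1)}\le\ell_{(2)}$ be the two smallest of these minima. The agent can stop exactly when $\ell_{(2)}>k$.

Let $V_T$ be the largest value of $\ell_{(2)}$ that the agent can force with $T$ queries against arbitrary answers. Then
$$D_k(f)\le T\iff V_T>k.\tag{3}$$

In continuous time, the agent divides its effort according to a distribution $\alpha_t$ on the variables. Nature chooses a distribution $Q_{t,i}$ of answers for each variable. The dynamics are
$$\dot\ell(y)=\sum_i\alpha_{t,i}\,\big(1-Q_{t,i}(y_i)\big),$$
and the terminal payoff is $\ell_{(2)}$. For a distribution $\mu$ on inputs, the Hamiltonian $H(\mu)$ is the value of the one-step game with payoff $\sum_y\mu(y)\dot\ell(y)$.

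**Lemma 4.1.** In either order of play,
$$H(\mu)=\max_i\min_{a\in\Sigma}\mu\{y:y_i\ne a\}.$$
If $\mu$ has mass $\gamma$ at an input $z$ and its remaining mass on $\{y:f(y)\ne f(z)\}$, then $H(\mu)\ge\gamma$. Equality holds for $\mu=\gamma\delta_{z^*}+(1-\gamma)\pi$.

The proof is in Appendix A.1. The lemma suggests that the agent should make $\gamma\ell_{(1)}+(1-\gamma)\ell_{(2)}$ grow at rate $\gamma$.

**Remark 4.2.** The lemma alone does not provide such a strategy. Many inputs can attain $\ell_{(1)}$, and spreading the mass $\gamma$ over them can lower the Hamiltonian. For OR, put mass $1-\gamma$ at $0$ and mass $\gamma/n$ at each unit vector. Then $H=\gamma/n$. Section 5 handles such ties by keeping a separate account for each variable.

### 4.2 A strategy for nature.

The equality case of Lemma 4.1 tells nature to follow $z^*$ at first, and then to switch to an input in the support of $\pi$.

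**Proposition 4.3.** $D_k(f)\ge\lceil (k+1)F\rceil+k$.

The proof is in Appendix A.2.

## 5 An optimal algorithm based on the game.

### 5.1 Playing in continuous time.

The agent can simulate continuous play. Lay the successive answers about $x_i$ end to end on a tape, each occupying unit length. The agent reads this tape continuously, and makes a real query only when it needs to read beyond the answers it already has.

If it has read length $s_i$ of tape $i$, and $t=\sum_is_i$, then it has made at most $t+n$ queries. In this section, $\ell(y)$ denotes the total length read that contradicts $y$.

Each variable has a *candidate* $z_i\in\Sigma$, a *height* $h_i$ and a *cancelled length* $L_i$. Initially $z_i$ is arbitrary and $h_i=L_i=0$. While a symbol $a$ is being read on tape $i$:

- if $h_i=0$, the candidate becomes $a$;
- if $a=z_i$, then $h_i$ increases at unit rate;
- otherwise $h_i$ decreases and $L_i$ increases, both at unit rate.

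Write $L=\sum_iL_i$ and $z=(z_1,\dots,z_n)$.

**Lemma 5.1.** At all times and for every input $y$,
$$t=2L+\sum_ih_i,\qquad \ell(y)\ge L+\sum_{i\in\Delta(z,y)}h_i .$$

The proof is in Appendix B.1.

### 5.2 The algorithm.

> **Algorithm 1: Raising fractional certificates.** The parameters satisfy $0<\varepsilon\le K$.
>
> *Initialization.* Read each tape $i$ until $h_i=K$.
>
> *Repeat the following round.*
> 1. Let $\zeta$ be the current candidate vector, called the *centre* of the round. Choose an optimal fractional certificate $w$ at $\zeta$.
> 2. For each $i$ with $w_i>0$ in turn, let $G$ be the present height $h_i$. Read tape $i$ until $h_i=G+\varepsilon w_i$ or $h_i=0$. The second outcome is a *collapse of size $G$*. After a collapse, keep reading tape $i$ until $h_i=K$.

Between rounds, all heights are at least $K$. Every completed round reads length at least $\varepsilon\sum_iw_i\ge\varepsilon$, so the algorithm cannot run forever without making queries.

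For the analysis, at the start of each round we *book* the amount $\varepsilon w_i$ to the pair $(i,\zeta_i)$, for every $i$. Let $P_{i,a}$ be the total booked to $(i,a)$. Define
$$m_i=\max(h_i-K,0),\qquad B_i=\sum_aP_{i,a}-m_i,\qquad B=\sum_iB_i,\qquad d(y)=\sum_{i\in\Delta(z,y)}m_i .$$
Thus $m_i$ is the booked work on variable $i$ that is currently standing, and $B_i$ is the rest.

**Lemma 5.2.**

1. Between rounds, $B_i\le\sum(G-K+\varepsilon)$, where the sum is over the collapses of variable $i$ and $G$ is the size of the collapse.
2. At all times, $B\le L+n\varepsilon$.
3. At all times, every $y$ with $f(y)\ne f(z)$ satisfies
$$\sum_im_i\le(F-1)B+F\,d(y).\tag{4}$$

Consequently, if $K=\varepsilon$, then at all times
$$\ell_{(1)}+F\ell_{(2)}\ge t-Fn\varepsilon.\tag{5}$$

The proof is in Appendix B.2. Inequality (5) is the growth suggested by Lemma 4.1, and it gives our main result.

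**Theorem 5.3.** For every nonconstant $f$ on $\Sigma^n$ and every integer $k\ge0$,
$$\lceil (k+1)F\rceil+k\ \le\ D_k(f)\ \le\ \lfloor kF\rfloor+k+n .$$

The proof is in Appendix B.3.

### 5.3 Consequences.

The following statements are immediate from Theorem 5.3, equivalence (3) and $D_k\ge D_0$.

**Corollary 5.4.**

1. $D_k(f)/k\to F+1$ and $V_T/T\to\gamma$. With $T$ queries and $T$ large, a fraction $r$ of lies can be tolerated if $r<\gamma$, and cannot be tolerated if $r>\gamma$.
2. For every family of functions with $D_0(f)=\Omega(n)$, we have $D_k(f)=\Theta(n+kF)$ uniformly in $k$.
3. For monotone Boolean $f$, the cost per lie is exactly $\max(s_f,t_f)+1$.
4. For the functions of Theorem 3.2, $D_k(f)=O(n+k\sqrt n)$, whereas the upper bound of Theorem 3.1 has order $n+kn$.

The two sides of Theorem 5.3 coincide when $F=n$, as for OR and parity. A non-adaptive strategy, by comparison, must query every relevant variable $2k+1$ times.

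**Remark 5.5.** Totality is needed. Suppose the input is promised to be a unit vector and the task is to locate its $1$. Every legal input has a certificate of size one. Yet an adversary who keeps answering $0$ forces at least $(n-1)(k+1)$ queries.

## 6 Removing the dependence on $n$ by approachability.

Algorithm 1 reads every variable, although $n$ can be exponential in $D_0(f)$. We now choose the variable to be raised by an approachability rule [3].

A *subcube* is obtained by fixing some of the variables. Cover $\Sigma^n$ by $N$ subcubes, on each of which $f$ is constant. The leaves of an optimal decision tree give such a cover with $N\le|\Sigma|^{D_0(f)}$.

A *rival pair* consists of two of these subcubes on which $f$ has different values. A token $(i,a)$ *hits* the pair if at least one of its subcubes fixes $x_i$ to a symbol other than $a$. The agent tries to approach the set in which every rival pair is hit by at least a fraction $1/F$ of the tokens.

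We use the counters of Section 5.1, now reading whole answers, so that all heights are integers.

> **Algorithm 2: Approachability.** The parameter satisfies $0<\eta\le1/2$. Repeat:
> 1. Give each rival pair the weight $(1-\eta)^{j}$, where $j$ is the number of tokens that have hit it. Let $\phi(i,a)$ be the fraction of the total weight that the token $(i,a)$ would hit.
> 2. If $h_i>0$, put $\zeta_i=z_i$. Otherwise let $\zeta_i$ minimize $\phi(i,\cdot)$. Choose $i$ maximizing $\phi(i,\zeta_i)$.
> 3. Let $G=h_i$. Query $x_i$ at least once, stopping when $h_i\in\{0,G+1\}$. If $h_i=G+1$, place the token $(i,z_i)$.

**Theorem 6.1.** For every such cover and every $k\ge0$,
$$D_k(f)\le(F+1)k+2F\sqrt{2k\log N}+4F\log N+1 .$$

The proof is in Appendix C. For a fixed alphabet, Theorems 5.3 and 6.1 together give $D_k(f)=\Theta(kF)$ whenever $k\ge\min(n/F,\,D_0(f))$. They give $D_k(f)\sim(F+1)k$ whenever the ratio of $k$ to this minimum tends to infinity.

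## 7 The minimax exponent under random noise.

Let $\Sigma=\{0,1\}$, and let each answer be flipped independently with known probability $p\in(0,1/2)$. Let $\mathrm{err}_T(f)$ be the least worst case error probability of a possibly randomized algorithm that never makes more than $T$ queries. Put
$$q=1-p,\qquad\lambda=q/p,\qquad\psi(a)=-\log\big(p^aq^{1-a}+p^{1-a}q^a\big),\qquad\theta=\psi(\gamma).$$

If $f$ depends on only one variable, then $F=1$ and the exponent is the classical Chernoff information $\psi(1/2)=\theta$. For all other functions we use Algorithm 1 again, with a larger base height $K$.

**Theorem 7.1.** Suppose $f$ depends on at least two variables. For every $T\ge1$, with $A=\gamma T+1$,
$$\tfrac18A^{-1/3}\lambda^{-6A^{2/3}}e^{-\theta T}\ \le\ \mathrm{err}_T(f)\ \le\ e\,\big(\lambda^5n^3T^6\big)^{\gamma n}e^{-\theta T}.$$
In particular, $-T^{-1}\log\mathrm{err}_T(f)\to\theta$.

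The proof is in Appendices D.1 and D.2. The bounds also apply when the function varies with the error probability.

**Corollary 7.2.** Fix $p$. Consider any sequence of such functions and error probabilities $\delta$ with $n\log n=o(F\log(1/\delta))$. The optimal worst case number of queries is
$$(1+o(1))\,\frac{\log(1/\delta)}{\psi(1/(F+1))}.$$

The proof is in Appendix D.3.

## 8 Summary.

We formulated function evaluation with lies as a game on accumulated contradictions, and showed that its value per query is $1/(F+1)$. Continuous play can be simulated with at most one unfinished answer per variable. This determines $D_k(f)$ to within $n-F$ queries for every $k$ (Theorem 5.3). Approachability gives the same leading term with an error independent of $n$ (Theorem 6.1). Under random noise, the same value determines the fixed budget error exponent of every Boolean function (Theorem 7.1).

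## 9 Future Work.

1. Our bounds need not match up to constants when $D_0(f)=o(n)$ and $k$ is much smaller than both $n/F$ and $D_0(f)$. Is $D_k(f)=O(D_0(f)+kF)$ in this range too?
2. Can the square root term in Theorem 6.1 be replaced by a polynomial in $D_0(f)$ that does not depend on $k$?
3. The game of Section 4 makes sense for partial functions, and for variables with unequal query costs. It would be useful to have its value in these cases.

## Appendix A. Proofs of results in Section 4.

### A.1 Proof of Lemma 4.1.

For each $i$, nature can choose a symbol $a$ minimizing $\mu\{y:y_i\ne a\}$. This choice is optimal against every $\alpha$ simultaneously, which gives the formula in both orders of play.

Now let $\mu$ be as stated, and let $w$ be an optimal fractional certificate at $z$. By (1),
$$\sum_iw_i\,\mu\{y:y_i\ne z_i\}\ge1-\gamma.$$
Hence some $i$ has $\mu\{y:y_i\ne z_i\}\ge(1-\gamma)/F=\gamma$. For any $a\ne z_i$, the set $\{y:y_i\ne a\}$ contains $z$, so it also has mass at least $\gamma$. Thus $H(\mu)\ge\gamma$.

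For $\mu=\gamma\delta_{z^*}+(1-\gamma)\pi$, taking $a=z_i^*$ and using (2) gives $H(\mu)\le\gamma$. ∎

### A.2 Proof of Proposition 4.3.

Nature answers the first $t_0=\lceil(k+1)F\rceil-1$ queries according to $z^*$. By (2), the $\pi$-average of $\ell(y)$ is then at most $t_0/F<k+1$. So some $y$ with $f(y)\ne f(z^*)$ has $\ell(y)\le k$.

Nature answers the next $k$ queries according to this $y$. Afterwards both $\ell(y)$ and $\ell(z^*)$ are at most $k$. Therefore $t_0+k$ queries do not suffice. ∎

## Appendix B. Proofs of results in Section 5.

### B.1 Proof of Lemma 5.1.

While tape $i$ is read, $h_i+2L_i$ increases at unit rate. This proves the identity.

For the inequality, consider $L_i+h_i\mathbf 1\{y_i\ne z_i\}$. This quantity starts at zero. It is continuous, because the candidate changes only when $h_i=0$.

While a symbol $a=z_i$ is read, its derivative is $\mathbf 1\{y_i\ne a\}$. While a symbol $a\ne z_i$ is read, its derivative is $\mathbf 1\{y_i=z_i\}\le\mathbf 1\{y_i\ne a\}$. Integrating and summing over $i$ gives the inequality. ∎

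### B.2 Proof of Lemma 5.2.

*Part 1.* Consider a complete round. If variable $i$ does not collapse, then $m_i$ and $\sum_aP_{i,a}$ both grow by $\varepsilon w_i$, so $B_i$ is unchanged. If it has a collapse of size $G$, then $m_i$ falls from $G-K$ to $0$. In that case $B_i$ grows by $G-K+\varepsilon w_i\le G-K+\varepsilon$.

*Part 2.* A collapse of size $G$ increases $L_i$ by at least $G$. Since $\varepsilon\le K$, part 1 gives $B_i\le L_i$ between rounds.

At any moment inside a round, the amount booked to $i$ has grown by at most $\varepsilon$ since the round began. Over the same period, $m_i$ has fallen by at most the increase in $L_i$. Hence $B_i\le L_i+\varepsilon$. During the initialization, $B_i=0$.

*Part 3.* We first note that
$$m_i\le P_{i,z_i}.\tag{6}$$
Indeed, $m_i=0$ during the initialization and during the rebuilding after a collapse. Otherwise, the candidate $z_i$ has not changed since the most recent such period. The height above $K$ is at most the sum of the increments attempted since then, and each of these was booked to $(i,z_i)$.

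Let $R$ be the number of rounds begun, and let $P=\sum_{i,a}P_{i,a}$. Then $P\le F\varepsilon R$.

Since $f(y)\ne f(z)$, the centre $\zeta$ of any of these rounds satisfies $f(\zeta)\ne f(z)$ or $f(\zeta)\ne f(y)$. By (1), that round booked at least $\varepsilon$ to pairs $(i,a)$ with $a\ne z_i$ or $a\ne y_i$. The only other pairs are $(i,z_i)$ with $i\notin\Delta(z,y)$. Using (6), we obtain
$$\varepsilon R\le P-\sum_{i\notin\Delta(z,y)}P_{i,z_i}\le P-\sum_{i\notin\Delta(z,y)}m_i=B+d(y).$$
Therefore $\sum_im_i=P-B\le F(B+d(y))-B$, which is (4).

*Inequality (5).* Let $K=\varepsilon$. Choose $y$ minimizing $\ell$ subject to $f(y)\ne f(z)$, so that $\ell(y)\le\ell_{(2)}$. Lemma 5.1 gives $L\le\ell_{(1)}$ and $L+d(y)\le\ell(y)$. Since $F\ge1$, parts 2 and 3 give
$$\begin{aligned}
t&\le2L+n\varepsilon+\sum_im_i\\
&\le2L+n\varepsilon+(F-1)(L+n\varepsilon)+F\,d(y)\\
&=L+F\,(L+d(y))+Fn\varepsilon\\
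&\le\ell_{(1)}+F\ell_{(2)}+Fn\varepsilon .
\end{aligned}$$
∎

### B.3 Proof of Theorem 5.3.

The lower bound is Proposition 4.3.

For the upper bound, run Algorithm 1 with $K=\varepsilon$. Before each real query, check whether all inputs contradicted by at most $k$ real answers have the same value. If so, stop and output that value. The output is correct because $x$ is one of these inputs.

Suppose the algorithm does make a query. Then two inputs with different values are each contradicted by at most $k$ real answers. The part of the tapes already read contradicts each of them on length at most $k$. Thus $\ell_{(1)}\le\ell_{(2)}\le k$, and (5) gives $t\le(F+1)k+Fn\varepsilon$.

Including the new query, tape $i$ holds at most $s_i+1$ answers. The total number of queries is therefore at most
$$(F+1)k+n+Fn\varepsilon.$$
The number of queries is an integer, so a sufficiently small $\varepsilon$ gives the result. ∎

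## Appendix C. Proof of Theorem 6.1.

Run Algorithm 2 with the stopping rule of Appendix B.3.

*Every token hits at least a fraction $1/F$ of the weight.* Let $w$ be an optimal fractional certificate at the vector $\zeta$ of step 2. Every rival pair contains a subcube on which $f$ differs from $f(\zeta)$. Overwrite $\zeta$ with the symbols fixed by this subcube, and apply (1) to the resulting input. This shows that the indices $i$ for which $(i,\zeta_i)$ hits the pair have total $w$-weight at least one.

Averaging over pairs gives $\sum_iw_i\phi(i,\zeta_i)\ge1$. So the chosen index has $\phi(i,\zeta_i)\ge1/F$. If $G>0$, a token placed in step 3 equals $(i,\zeta_i)$. If $G=0$, it is $(i,a)$ for the answer $a$, and $\phi(i,a)\ge\phi(i,\zeta_i)$ by the choice of $\zeta_i$.

Each token therefore multiplies the total weight by at most $1-\eta/F$. After $P$ tokens, a pair that has been hit $j$ times satisfies $(1-\eta)^j\le N^2e^{-\eta P/F}$. Since $-\log(1-\eta)\le\eta+\eta^2$, this gives
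$$P\le F'j+\frac{2F\log N}{\eta},\qquad F'=(1+\eta)F.\tag{7}$$

*Counting queries.* At least $h_i$ tokens $(i,z_i)$ have been placed, one for each level reached since the height last left zero. Tokens are placed only on upward steps, and there have been $L+\sum_ih_i$ upward steps. Thus $B:=P-\sum_ih_i$ satisfies $B\le L$.

Suppose a further query is about to be made. Then some $y$ has $f(y)\ne f(z)$ and $\ell(y)\le k$. Put $d=\sum_{i\in\Delta(z,y)}h_i$. Lemma 5.1 gives $L+d\le k$.

Take a subcube of the cover containing $z$ and one containing $y$. They form a rival pair, and no token $(i,z_i)$ with $i\notin\Delta(z,y)$ hits it. So this pair has been hit at most $B+d$ times. By (7),
$$t=2L+P-B\le2L+(F'-1)B+F'd+\frac{2F\log N}\eta\le(F'+1)k+\frac{2F\log N}\eta .$$
Hence
$$D_k(f)\le(F+1)k+\eta Fk+\frac{2F\log N}\eta+1.$$
Take $\eta=\sqrt{2\log N/k}$ if $k\ge8\log N$, and $\eta=1/2$ otherwise. In the second case $k/2\le\sqrt{2k\log N}$. Both cases give the stated bound. ∎

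## Appendix D. Proofs of results in Section 7.

### D.1 Upper bound in Theorem 7.1.

We first check that $F\ge2$. Otherwise, at each input, at most one single-variable flip changes $f$. Suppose flipping $i$ changes $f$ at some input. Flipping any $j\ne i$ then preserves the values at both ends of that edge, so flipping $i$ also changes $f$ on the parallel edge. By connectivity, flipping $i$ changes $f$ everywhere. Then $f$ depends only on $i$, contrary to the hypothesis. Hence
$$1-2\gamma=\gamma(F-1)\ge1/3.$$

Run Algorithm 1 with
$$\varepsilon=1,\qquad K=3+3\log_\lambda(nT^2).$$
Halt when a $(T+1)$-st query would be needed. Output $f(\zeta)$, where $\zeta$ is the centre of the last round begun. If the initialization is unfinished, output anything.

Fix the true input $x$. Let $\xi_j=1$ if the $j$-th answer is correct, and $\xi_j=-1$ otherwise. Put $U=\sum_{j\le T}\xi_j$.

**Step 1: a tail bound.** A *pattern* is a set of $J\ge0$ disjoint intervals, each consisting of consecutive answer positions among the first $T$ positions of one tape. There are at most $(nT^2)^J/J!$ patterns with $J$ intervals. For a given pattern, let $\Lambda$ be minus the sum of the $\xi_j$ whose answers lie in the pattern.

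Fix a pattern. Put $a_j=1-\gamma$ if the $j$-th answer lies in it, and $a_j=\gamma$ otherwise. The value $a_j$ is determined before the $j$-th answer is drawn. Moreover,
$$\mathbb E\lambda^{-a\xi_j}=e^{-\psi(a)},\qquad\psi(\gamma)=\psi(1-\gamma)=\theta.$$
It follows that $\lambda^{-\sum_ja_j\xi_j}=\lambda^{\gamma((F-1)\Lambda-U)}$ has mean $e^{-\theta T}$. By Markov's inequality, for every real $b$,
$$\Pr\{(F-1)\Lambda-U\ge b\}\le\lambda^{-\gamma b}e^{-\theta T}.\tag{8}$$

**Step 2: an error produces a pattern.** We claim that if the output is wrong, then some pattern satisfies
$$(F-1)\Lambda-U\ge(F-1)(K-3)J-n(K+2).\tag{9}$$

Let $u_i$ be the correct length minus the incorrect length read on tape $i$. The alphabet is binary, so $u_i=h_i$ when $z_i=x_i$, and $u_i=-h_i$ otherwise.

If the initialization is unfinished, then $U\le n(K+1)$, and the empty pattern satisfies (9).

Otherwise, evaluate $m_i$, $B$ and $d=d(x)$ just before the last round begins. At that moment $z=\zeta$, and $f(x)\ne f(\zeta)$. Cut the part of each tape read by then at the points where a collapse reaches height zero. Two kinds of pieces are useful.

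- A piece ending in a collapse of size $G$ starts and ends at $u_i=0$, and visits $G$ or $-G$. It therefore contains an interval over which $u_i$ falls by $G$.
- If $\zeta_i\ne x_i$, then $u_i$ falls by $K+m_i$ over the last piece of tape $i$.

Shrink each of these intervals to the whole answers it contains. Each fall decreases by at most $2$ and remains positive, since $K\ge3$. The resulting $J$ intervals form a pattern. By part 1 of Lemma 5.2,
$$\Lambda\ge\sum_{\text{collapses}}(G-2)+\sum_{i\in\Delta(\zeta,x)}(K+m_i-2)\ge B+d+(K-3)J.\tag{10}$$

Throughout the last round, $u_i\le K+m_i+1$ if $\zeta_i=x_i$. If $\zeta_i\ne x_i$, then $u_i\le K$, because $u_i$ can become positive only after a collapse. The unread part of the last answer on each tape contributes at most one more. Therefore, by (4),
$$U\le n(K+2)+\sum_im_i-d\le n(K+2)+(F-1)(B+d).$$
Together with (10), this proves (9).

**Step 3: summing over patterns.** Our choice of $K$ gives $\lambda^{-\gamma(F-1)(K-3)}\le1/(nT^2)$. By (8) and (9), the error probability is at most
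$$e^{-\theta T}\lambda^{\gamma n(K+2)}\sum_{J\ge0}\frac1{J!}=e\,\big(\lambda^5n^3T^6\big)^{\gamma n}e^{-\theta T}.$$
∎

### D.2 Lower bound in Theorem 7.1.

We may assume that the algorithm makes exactly $T$ queries. We regard its random seed as part of the transcript.

Define an auxiliary law $Q$ as follows. Draw $Y\sim\pi$ independently of the seed. Nature *follows* $z^*$ during the first $t_0=T-\lfloor\gamma T\rfloor$ queries, and follows $Y$ afterwards. It flips each bit it follows, independently, with probability
$$r=p^{1-\gamma}q^{\gamma}e^{\theta}.$$
Then $1-r=q^{1-\gamma}p^\gamma e^\theta$, and $\rho:=1-2r\in[0,1]$. Let $\sigma_j=-1$ if the $j$-th answer is flipped, and $\sigma_j=1$ otherwise.

For $v\in\{z^*,Y\}$, let $I_j(v)$ indicate that $v$ differs from the followed input at the $j$-th queried variable. Put $N_v=\sum_jI_j(v)$. Then $N_{z^*}\le\gamma T$. The first $t_0$ queries are independent of $Y$, so (2) gives
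$$\mathbb E_QN_Y\le t_0/F\le A.$$

Let $X_v$ be the log-likelihood ratio of the transcript under $Q(\cdot\mid Y)$ against the true noise law with input $v$. Checking the four values of $(I_j(v),\sigma_j)$ shows that query $j$ contributes $\theta+(I_j(v)-\gamma)\sigma_j\log\lambda$. Hence
$$X_v=\theta T+\big(\rho(N_v-\gamma T)+Z_v\big)\log\lambda,\qquad Z_v=\sum_j(I_j(v)-\gamma)(\sigma_j-\rho).$$
The summands of $Z_v$ are martingale differences, so
$$\mathbb E_QZ_v^2\le\mathbb E_QN_v+\gamma^2T\le2A.$$

The inequalities of Markov and Chebyshev give
$$Q\{N_Y\le A+A^{2/3}\}\ge\tfrac12A^{-1/3},\qquad Q\{Z_v>4A^{2/3}\}\le\tfrac18A^{-1/3}.$$
So, with $Q$-probability at least $\frac14A^{-1/3}$, both $X_{z^*}$ and $X_Y$ are at most $\theta T+6A^{2/3}\log\lambda$.

On every transcript the output is wrong for $z^*$ or for $Y$. Changing measure and averaging over $Y$, we get
$$2\max_x\Pr\nolimits_x(\text{error})\ge\mathbb E_Q\,e^{-\max(X_{z^*},X_Y)}\ge\tfrac14A^{-1/3}\lambda^{-6A^{2/3}}e^{-\theta T}.$$
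∎

### D.3 Proof of Corollary 7.2.

The function $\psi$ is concave and $\psi(0)=0$. Hence $2\gamma\psi(1/2)\le\theta\le\gamma\psi'(0)$, so $\theta=\Theta(\gamma)$ for fixed $p$.

Fix $c>0$ and take $T=\lceil c\log(1/\delta)/\theta\rceil$. The hypothesis gives $T/(n\log n)\to\infty$, and therefore $n\log(nT)=o(T)$. Since $F\le n$, it also gives $\gamma T\to\infty$.

Both prefactors in Theorem 7.1 are then $e^{o(\theta T)}$, so $\mathrm{err}_T(f)=\delta^{\,c+o(1)}$. The result follows by taking $c$ on either side of $1$, since $\mathrm{err}_T(f)$ is non-increasing in $T$. ∎
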